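# A short proof of linear convergence for distributed stochastic gradient-tracking with heavy-ball momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient-tracking, SAGA variance reduction, and heavy-ball momentum can be combined to minimize a finite sum over a network. Sun et al. (2021) analyzed this combination through five coupled error recursions and the spectral radius of a 5×5 matrix. In this paper, we derive their linear convergence theorem from a single scalar inequality. The iterates are compared with a sequence that has neither momentum nor disagreement, and all errors are summed over time with geometric weights. The proof is self-contained and consists of four short lemmas. It uses the original assumptions, allows larger step-sizes and momentum parameters, and gives an explicit rate, both in mean square and almost surely.

**Key words:** Distributed optimization; Gradient-tracking; Variance reduction; Heavy-ball method; Small-gain argument

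## 1 Introduction

In many learning and estimation tasks, the data are split among agents that can communicate only with their neighbors. With $m$ agents, such a task takes the form

$$\mathrm{P0}:\quad \min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1{p_i}\sum_{j=1}^{p_i}f_i^j(x),$$

where agent $i$ holds the $p_i$ components of $f_i$. Sun et al. (2021) proposed a method for P0 that evaluates one component gradient per agent per iteration and includes a heavy-ball term. Their main theorem states that it converges linearly on an explicit range of step-sizes. Our purpose is to give a simpler proof of that theorem.

### 1.1 Literature review

A common way to analyze gradient-tracking is to bound several errors in terms of each other over one iteration, and then to show that the matrix of coefficients has spectral radius less than one. Qu and Li (2018) did this for exact gradients, and Xin and Khan (2020) included heavy-ball momentum. Xin et al. (2020) combined tracking with the SAGA estimator (Defazio et al., 2014) and analyzed the resulting method, GT-SAGA, with a 4×4 matrix. Sun et al. (2021) added momentum to GT-SAGA, which led to a fifth error. These last two papers are the closest to ours. The spectral-radius approach is also used in recent work on variance reduction with local updates (Liu et al., 2026).

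A second approach comes from input-output stability theory (Desoer and Vidyasagar, 1975). Nedić et al. (2017) applied it to deterministic gradient-tracking, using geometrically weighted supremum norms and a small-gain theorem. Tian et al. (2026) used a small-gain argument to study exact worst-case rates when every local cost is strongly convex. Neither analysis includes sampling or momentum.

Lyapunov functions provide a third approach. Li et al. (2020) obtained fast rates for SVRG-type tracking, assuming convex components, strongly convex local costs, and symmetric weights. Zhu et al. (2026) gave a short high-probability analysis of centralized SAGA, with a step-size that decreases with the number of samples. These results do not cover the theorem considered here.

### 1.2 Motivations and contributions

Much of the length of the matrix proofs has two sources. First, the tracker is driven by the difference of two consecutive gradient estimates, so the variance must be bounded at two consecutive times. Second, positive weights must be found for which all the recursions contract together. Both steps can be avoided. The contributions are as follows:

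1. We show that the gradient error is at most $3L$ times the iterate error, and that the iterate error is at most $5/(16L)$ times the gradient error. Here $L$ is the smoothness constant, and both bounds hold in a weighted norm up to additive constants. Linear convergence follows from $15/16<1$.

2. We control disagreement and momentum by one exact recursion. No separate estimate of the difference between consecutive iterates is needed.

3. The argument proves more than the original theorem. The step-size bound does not involve the sample sizes, and the momentum bound depends only on the network.

The individual tools are known. Weighted norms are used in the manner of Nedić et al. (2017), with a mean-square sum in place of their supremum. Subtracting the gradient from the tracker appears in Han (2018) and Bin et al. (2019). The auxiliary sequence that cancels momentum appears in Ghadimi et al. (2015) and, for network averages, in Yu et al. (2019). Treating the true iterates as perturbations of an auxiliary sequence is the viewpoint of Mania et al. (2017). Splitting the SAGA estimator at the minimizer follows Defazio et al. (2014). Our contribution is the combination of these tools into a short proof.

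Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, $\mathbf 1_m$ is the all-ones vector, and $\otimes$ is the Kronecker product.

## 2 Problem formulation and algorithm development

### 2.1 Distributed optimization problem

We study P0 under the hypotheses of Sun et al. (2021).

**Assumption 1** There is $\mu>0$ such that $\langle\nabla f(a)-\nabla f(b),a-b\rangle\ge\mu\|a-b\|^2$ for all $a,b\in\mathbb R^n$.

**Assumption 2** Every component gradient $\nabla f_i^j$ is $L$-Lipschitz.

**Assumption 3** The weight matrix $W=(w_{ij})$ of the network is doubly stochastic, and $\sigma=\|W-\frac1m\mathbf 1_m\mathbf 1_m^{\mathrm T}\|<1$.

The local costs and their components need not be convex. Let $\tilde x^*$ be the minimizer of $f$, and put

$$Q=L/\mu\ge1,\qquad \delta=1-\sigma,\qquad P=\max_i p_i,\qquad p=\min_i p_i .$$

### 2.2 Algorithm development

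The method has a step-size $\alpha$ and a momentum parameter $\beta$. For $\beta=0$ it is GT-SAGA.

---

**Algorithm 1** The method of Sun et al. (2021) at node $i$

**Initialization:** fix $x_0^i,x_{-1}^i\in\mathbb R^n$, and set $v_0^{i,j}=x_0^i$ for all $j$.

**For** $k=0,1,2,\dots$:

1. Draw $t=t_k^i$ uniformly from $\{1,\dots,p_i\}$, independently of all earlier iterations, and form
$$g_k^i=\nabla f_i^{t}(x_k^i)-\nabla f_i^{t}(v_k^{i,t})+\frac1{p_i}\sum_{j=1}^{p_i}\nabla f_i^j(v_k^{i,j}).$$
2. Update the table: $v_{k+1}^{i,t}=x_k^i$, and $v_{k+1}^{i,j}=v_k^{i,j}$ for $j\ne t$.
3. Set $y_0^i=g_0^i$ if $k=0$, and $y_k^i=\sum_j w_{ij}y_{k-1}^j+g_k^i-g_{k-1}^i$ otherwise.
4. Set $x_{k+1}^i=\sum_j w_{ij}x_k^j-\alpha y_k^i+\beta(x_k^i-x_{k-1}^i)$.

---

**Remark 1** The time indices of the table are not consistent throughout Sun et al. (2021). We follow the description preceding their Eq. (4), in which an entry is overwritten after the estimator has been formed. This is also the order used in GT-SAGA.

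## 3 Convergence analysis of the algorithm

Stack the local vectors into $x_k,y_k,g_k\in\mathbb R^{mn}$ and let $\mathcal W=W\otimes I_n$. Then $y_0=g_0$ and

$$x_{k+1}=\mathcal Wx_k-\alpha y_k+\beta(x_k-x_{k-1}),\tag{1a}$$

$$y_{k+1}=\mathcal Wy_k+g_{k+1}-g_k.\tag{1b}$$

Throughout this section, Assumptions 1–3 hold and

$$0<\alpha\le\frac{\delta^2}{80QL},\qquad |\beta|\le\frac\delta5 .\tag{2}$$

Define the effective step-size and the rate by

$$\gamma=\frac{\alpha}{1-\beta},\qquad \rho=1-\min\Big\{\gamma\mu,\ \frac1{2P}\Big\}.\tag{3}$$

Since $0<\gamma\le5\alpha/4\le\delta^2/(64QL)$, we have

$$|\beta|\gamma\le\alpha,\qquad \frac\gamma\mu\le\frac1{64L^2},\qquad 1-\frac\delta{64}\le\rho<1.\tag{4}$$

### 3.1 Preliminaries

Let $\mathcal W_\infty=\frac1m\mathbf 1_m\mathbf 1_m^{\mathrm T}\otimes I_n$, the orthogonal projection onto vectors with $m$ equal blocks. It satisfies $\mathcal W\mathcal W_\infty=\mathcal W_\infty\mathcal W=\mathcal W_\infty$ and $\|\mathcal W-\mathcal W_\infty\|=\sigma$.

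Put $x^*=\mathbf 1_m\otimes\tilde x^*$, and let $\nabla F(x)$ have blocks $\nabla f_i(x^i)$. Then $\nabla F$ is $L$-Lipschitz and $\mathcal W_\infty\nabla F(x^*)=0$.

Let $\mathcal F_k$ be generated by the draws before iteration $k$. The vectors $x_k$, $x_{k-1}$, and $v_k^{i,j}$ are $\mathcal F_k$-measurable, and averaging over $t_k^i$ gives $\mathbb E[g_k\mid\mathcal F_k]=\nabla F(x_k)$.

For a sequence of random vectors $a=(a_k)_{k\ge0}$ and an integer $K\ge0$, define

$$\|a\|_K^2=\sum_{k=0}^K\rho^{-k}\,\mathbb E\|a_k\|^2 .$$

This is an $L^2$ norm of $(a_0,\dots,a_K)$, so the triangle and Cauchy–Schwarz inequalities apply. It is finite for all sequences below, because each of their terms takes finitely many values.

We write $O(1)$ for a finite constant that may depend on the problem, the parameters, and the initial points, **but not on $K$**. For the shifted sequence $a^+=(a_{k+1})_{k\ge0}$, reindexing gives

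$$\rho\|a\|_K^2\le\|a^+\|_K^2+\mathbb E\|a_0\|^2,\qquad\text{and hence}\qquad \rho\|a\|_K\le\|a^+\|_K+O(1).\tag{5}$$

The analysis uses the variables

$$e_k=g_k-\nabla F(x^*),\qquad z_k=y_k-e_k,\qquad s_k=\frac{\mathcal W_\infty(x_k-\beta x_{k-1})}{1-\beta},\qquad u_k=x_k-s_k .$$

We call $e_k$ the gradient error. The vector $s_k$ has equal blocks and, by the next lemma, moves without momentum. The remainder $u_k$ carries both the disagreement and the effect of momentum.

**Lemma 1** For all $k\ge0$,

$$z_{k+1}=(\mathcal W-\mathcal W_\infty)z_k+(\mathcal W-I)e_k,\tag{6}$$

$$s_{k+1}=s_k-\gamma\mathcal W_\infty e_k,\tag{7}$$

$$u_{k+1}=(\mathcal W-\mathcal W_\infty+\beta I)u_k-\beta(I-\mathcal W_\infty)x_{k-1}-(\alpha I-\gamma\mathcal W_\infty)y_k.\tag{8}$$

**Proof** Eq. (1b) reads $z_{k+1}=\mathcal Wz_k+(\mathcal W-I)e_k$. Since $z_0=\nabla F(x^*)$, induction gives $\mathcal W_\infty z_k=0$. This proves Eq. (6) and shows that $\mathcal W_\infty y_k=\mathcal W_\infty e_k$.

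Multiplying Eq. (1a) by $\mathcal W_\infty/(1-\beta)$ gives $s_{k+1}=s_k-\gamma\mathcal W_\infty y_k$, which is Eq. (7). By the definition of $s_k$, this can also be written as

$$s_{k+1}=\beta s_k+\mathcal W_\infty(x_k-\beta x_{k-1})-\gamma\mathcal W_\infty y_k .$$

Subtracting it from Eq. (1a) and using $(\mathcal W-\mathcal W_\infty)s_k=0$ gives Eq. (8). ∎

### 3.2 Auxiliary results

We need one estimate for the sampling, one for the network, and one for the descent.

**Lemma 2** The gradient error satisfies $\|e\|_K\le3L\|x-x^*\|_K+O(1)$.

**Proof** Given $\mathcal F_k$, the table entry $(i,j)$ is overwritten with probability $1/p_i$, so

$$\mathbb E\|v_{k+1}^{i,j}-\tilde x^*\|^2=\Big(1-\frac1{p_i}\Big)\mathbb E\|v_k^{i,j}-\tilde x^*\|^2+\frac1{p_i}\mathbb E\|x_k^i-\tilde x^*\|^2 .$$

Sum over $k\le K$ with weights $\rho^{-k}$ and apply (5). Since $\rho-(1-1/p_i)\ge1/(2p_i)$, we obtain

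$$\|v^{i,j}-\tilde x^*\|_K^2\le2\|x^i-\tilde x^*\|_K^2+O(1).\tag{9}$$

Now write $e_k=a_k-(b_k-\mathbb E[b_k\mid\mathcal F_k])$, where, with $t=t_k^i$,

$$a_k^i=\nabla f_i^t(x_k^i)-\nabla f_i^t(\tilde x^*),\qquad b_k^i=\nabla f_i^t(v_k^{i,t})-\nabla f_i^t(\tilde x^*).$$

Subtracting a conditional mean does not increase a second moment, so $\|e\|_K\le\|a\|_K+\|b\|_K$. Assumption 2 gives $\|a\|_K\le L\|x-x^*\|_K$ and, together with (9),

$$\|b\|_K^2\le\sum_{i=1}^m\frac{L^2}{p_i}\sum_{j=1}^{p_i}\|v^{i,j}-\tilde x^*\|_K^2\le2L^2\|x-x^*\|_K^2+O(1).$$

The claim follows from $1+\sqrt2<3$. ∎

**Lemma 3** The remainder satisfies $\|u\|_K\le\dfrac{\|e\|_K}{16QL}+O(1)$.

**Proof** By (4), $\rho-\sigma\ge0.95\delta$ and $\rho\ge0.8$. Also, $\|\mathcal W-I\|\le\|\mathcal W-\mathcal W_\infty\|+\|I-\mathcal W_\infty\|\le\sigma+1$. Taking norms in Eq. (6) and applying (5) gives

$$(\rho-\sigma)\|z\|_K\le(1+\sigma)\|e\|_K+O(1).$$

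Since $y=z+e$,

$$\|y\|_K\le\frac{1+\rho}{\rho-\sigma}\|e\|_K+O(1)\le\frac5{2\delta}\|e\|_K+O(1).\tag{10}$$

We treat Eq. (8) in the same way. The sequence $h_k=(I-\mathcal W_\infty)x_{k-1}$ has shift $h^+=(I-\mathcal W_\infty)u$, so $\|h\|_K\le\|u\|_K/\rho+O(1)$. The matrix $\alpha I-\gamma\mathcal W_\infty=\alpha(I-\mathcal W_\infty)-\beta\gamma\mathcal W_\infty$ has norm at most $\max\{\alpha,|\beta|\gamma\}=\alpha$. Hence

$$\Big(\rho-\sigma-|\beta|-\frac{|\beta|}\rho\Big)\|u\|_K\le\alpha\|y\|_K+O(1).$$

The factor on the left is at least $(0.95-0.2-0.25)\delta=\delta/2$. With (10), this gives $\|u\|_K\le5\alpha\delta^{-2}\|e\|_K+O(1)$, and $5\alpha\delta^{-2}\le1/(16QL)$ by (2). ∎

**Lemma 4** The auxiliary sequence satisfies $\|s-x^*\|_K\le2Q\|u\|_K+\dfrac{\|e\|_K}{8L}+O(1)$.

**Proof** Let $d_k=s_k-x^*$. Since $\mathcal W_\infty d_k=d_k$, Eq. (7) gives

$$\|d_{k+1}\|^2\le\|d_k\|^2-2\gamma\langle d_k,e_k\rangle+\gamma^2\|e_k\|^2 .\tag{11}$$

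Write $s_k=\mathbf 1_m\otimes\tilde s_k$. By Assumption 1,

$$\langle d_k,\nabla F(s_k)-\nabla F(x^*)\rangle=m\langle\tilde s_k-\tilde x^*,\nabla f(\tilde s_k)-\nabla f(\tilde x^*)\rangle\ge\mu\|d_k\|^2 .$$

Because $d_k$ is $\mathcal F_k$-measurable and $\|\nabla F(x_k)-\nabla F(s_k)\|\le L\|u_k\|$, it follows that

$$\mathbb E[\langle d_k,e_k\rangle\mid\mathcal F_k]=\langle d_k,\nabla F(x_k)-\nabla F(x^*)\rangle\ge\mu\|d_k\|^2-L\|d_k\|\|u_k\| .$$

Take expectations in (11) and sum with weights $\rho^{-k}$. By (5) and the Cauchy–Schwarz inequality,

$$(\rho-1+2\gamma\mu)\|d\|_K^2\le2\gamma L\|d\|_K\|u\|_K+\gamma^2\|e\|_K^2+O(1).$$

The factor on the left is at least $\gamma\mu$. Dividing by $\gamma\mu$ and using (4) gives

$$\|d\|_K^2\le2Q\|u\|_K\|d\|_K+\frac{\|e\|_K^2}{64L^2}+O(1).$$

For nonnegative numbers, $D^2\le AD+B$ implies $D\le A+\sqrt B$. This proves the claim. ∎

### 3.3 Main results

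**Theorem 1** Let Assumptions 1–3 hold, and suppose that

$$0<\alpha\le\frac{(1-\sigma)^2}{80QL},\qquad|\beta|\le\frac{1-\sigma}5 .$$

Then Algorithm 1 converges linearly. More precisely,

$$C:=\sum_{k=0}^\infty\rho^{-k}\,\mathbb E\|x_k-x^*\|^2<\infty,\qquad\text{where}\quad\rho=1-\min\Big\{\frac{\alpha\mu}{1-\beta},\ \frac1{2P}\Big\}.$$

In particular, $\mathbb E\|x_k-x^*\|^2\le C\rho^k$ for all $k\ge0$, and $\rho^{-k}\|x_k-x^*\|^2\to0$ almost surely.

**Proof** We have $x-x^*=(s-x^*)+u$ and $Q\ge1$. Applying Lemmas 4, 3, and 2 in turn,

$$\|x-x^*\|_K\le3Q\|u\|_K+\frac{\|e\|_K}{8L}+O(1)\le\frac{5\|e\|_K}{16L}+O(1)\le\frac{15}{16}\|x-x^*\|_K+O(1).$$

The left side is finite, so it is bounded independently of $K$. Letting $K\to\infty$ gives $C<\infty$. The nonnegative series $\sum_k\rho^{-k}\|x_k-x^*\|^2$ has expectation $C$, so its terms tend to zero almost surely. ∎

We now recover Theorem 1 of Sun et al. (2021). Its statement gives the step-size range (12) below. The restriction on momentum appears in its proof, for one particular step-size in that range. It has the form $\beta<\bar\beta$, where $\bar\beta$ is the minimum of four numbers, one of which is the bound in (13).

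**Corollary 1** Let Assumptions 1–3 hold, and suppose that

$$0<\alpha<\frac pP\,\frac{(1-\sigma^2)^2}{549QL},\tag{12}$$

$$|\beta|<\frac{\sqrt{69}\,(1-\sigma^2)^2}{560\sqrt{68}}\,\frac p{PQ}.\tag{13}$$

Then each of the five errors considered by Sun et al. (2021), namely

$$\|x_k-\mathcal W_\infty x_k\|^2,\quad\|\mathcal W_\infty x_k-x^*\|^2,\quad\|x_k-x_{k-1}\|^2,\quad\|y_k-\mathcal W_\infty y_k\|^2,\quad\sum_{i,j}\frac{\|v_k^{i,j}-\tilde x^*\|^2}{p_i},$$

has expectation at most a constant times $\rho^k$.

**Proof** Since $(1-\sigma^2)^2\le4\delta^2$, $p\le P$, and $Q\ge1$, conditions (12) and (13) give $\alpha<\delta^2/(137QL)$ and $|\beta|<\delta/100$. Thus Theorem 1 applies. The first two errors sum to $\|x_k-x^*\|^2$, and the third is at most $2\|x_k-x^*\|^2+2\|x_{k-1}-x^*\|^2$. Finally, $\|y\|_K$ is bounded in $K$ by (10) and Lemma 2, and $\|v^{i,j}-\tilde x^*\|_K$ is bounded in $K$ by (9). This covers the last two errors. ∎

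**Remark 2** Some restriction on $\beta$ must be understood in the original statement. For a single agent with the single component $f(x)=x^2/2$ and $\beta=1$, the iteration is $x_{k+1}=(2-\alpha)x_k-x_{k-1}$. Both characteristic roots lie on the unit circle when $0<\alpha<4$.

## 4 Comparison with earlier analyses

Table 1 compares three analyses under Assumptions 1–3. Numerical constants are omitted from the parameter bounds.

**Table 1 Proof structure and parameter ranges**

| Analysis | Final step | Step-size | Momentum |
|---|---|---|---|
| Xin et al. (2020) | Spectral radius of a 4×4 matrix | $\min\left\{\frac1{\mu P},\frac pP\frac{\delta^2}{QL}\right\}$ | $0$ |
| Sun et al. (2021) | Spectral radius of a 5×5 matrix | $\frac pP\frac{\delta^2}{QL}$ | $\frac pP\frac{\delta^2}{Q}$ |
| This paper | One scalar inequality | $\frac{\delta^2}{QL}$ | $\delta$ |

The ratio $p/P$ disappears because each table entry is summed over time before the agents are added together. In (9), the rate $1/p_i$ at which an entry receives new error cancels against the rate at which it discards old error. The condition number disappears from the momentum bound because $s_k$ removes momentum exactly from the descent step. A momentum bound proportional to the spectral gap also occurs, for a different algorithm, in Lin et al. (2021).

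For $\alpha=\delta^2/(80QL)$ and $0\le\beta\le\delta/5$, Theorem 1 gives $\mathbb E\|x_k-x^*\|^2\le\varepsilon$ as soon as

$$k\ge\max\Big\{2P,\ \frac{80Q^2}{(1-\sigma)^2}\Big\}\log\frac C\varepsilon .$$

This has the order of the GT-SAGA bound of Xin et al. (2020), without its factor $P/p$.

## 5 Conclusions

We gave a short, self-contained proof that gradient-tracking with SAGA and heavy-ball momentum converges linearly. A change of variables and three norm estimates reduce the theorem of Sun et al. (2021) to one scalar inequality, on a larger parameter range and with an explicit rate. Momentum enters this rate only through the effective step-size $\alpha/(1-\beta)$. The result therefore does not show that momentum improves the dependence on the condition number.
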